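\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{Theorem}{\sc Theorem}
\newtheorem{Definition}[Theorem]{\sc Definition}
\newtheorem{Lemma}[Theorem]{\sc Lemma}
\newtheorem{Proposition}[Theorem]{\sc Proposition}

\def\real{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cP{\mathcal{P}}

\begin{document}

\title{Sharp Sobolev exponents for the convergence of distributed optimal controls for a class of elliptic hemivariational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract.} \
Gariboldi and Tarzia proved that the distributed optimal controls of a heat conduction problem with a nonmonotone boundary law converge in $L^2$ when the heat transfer coefficient $\alpha$ tends to infinity. For the linear law, the convergence holds in $H^1$. We show that, under their hypotheses, $L^2$ cannot be replaced by any $L^p$ with $p>2$ or any $H^s$ with $s>0$, even if the superpotential is smooth and independent of the space variable. We also determine how much can be gained from additional hypotheses. If the law is relaxed monotone and grows at least like $|r-b|^\kappa$ near the limit temperature $b$ and linearly far from it, and if the fluxes of the limit problem are sufficiently integrable, then the optimal controls converge weakly in $H^s$ for $s=\min\{1,1/(2\kappa)\}$. For every $\kappa>1/2$ this exponent is the best possible. In our examples the domain is the unit square, and all optimal controls blow up in the stronger norms along a sequence of values of $\alpha$.

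%%===============================
\section{Introduction}
%%===============================

Let $\Omega\subset\real^d$ be a bounded Lipschitz domain, with outward normal $n$, whose boundary is divided into three disjoint parts $\Gamma_1$, $\Gamma_2$, $\Gamma_3$ of positive measure. Given an internal energy $g\in H=L^2(\Omega)$, a heat flux $q\in L^2(\Gamma_2)$ and a constant temperature $b$, we consider the steady-state heat conduction problems
\begin{align}
&-\Delta u=g \ \mbox{ in } \Omega,\quad u\big|_{\Gamma_1}=0,\quad -\partial_n u\big|_{\Gamma_2}=q,\quad u\big|_{\Gamma_3}=b, \label{P}\\
&-\Delta u=g \ \mbox{ in } \Omega,\quad u\big|_{\Gamma_1}=0,\quad -\partial_n u\big|_{\Gamma_2}=q,\quad -\partial_n u\big|_{\Gamma_3}\in\alpha\,\partial j(u). \label{Pa}
\end{align}
Here $\alpha>0$ is the heat transfer coefficient, and $\partial j$ is the Clarke gradient of a locally Lipschitz superpotential $j(x,\cdot)$. We write $(\cdot,\cdot)$ for the inner product of $H$, and we set
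\begin{align*}
&V=H^1(\Omega),\qquad V_0=\{v\in V\mid v=0 \mbox{ on }\Gamma_1\},\\
&K=\{v\in V_0\mid v=b\mbox{ on }\Gamma_3\},\qquad K_0=\{v\in V_0\mid v=0\mbox{ on }\Gamma_3\},\\
&a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad L_g(v)=(g,v)-\int_{\Gamma_2}qv\,d\Gamma .
\end{align*}
We assume that $K\neq\emptyset$. The weak forms of (\ref{P}) and (\ref{Pa}) are
\begin{align}
&u_g\in K,\qquad a(u_g,v)=L_g(v)\quad\mbox{for all } v\in K_0, \label{VE}\\
&u\in V_0,\qquad a(u,v)+\alpha\int_{\Gamma_3}j^0(u;v)\,d\Gamma\ge L_g(v)\quad\mbox{for all } v\in V_0. \label{HVI}
\end{align}
The hemivariational inequality (\ref{HVI}) was studied in \cite{GMOT}; see \cite{MOS,NP} for the general theory. It may have several solutions.

For $z_d\in H$ and $M>0$, let
$$
J(g,u)=\frac12\|u-z_d\|_H^2+\frac M2\|g\|_H^2 .
$$
We denote by $g^*$ the unique minimizer of $g\mapsto J(g,u_g)$ on $H$, and we put $u^*=u_{g^*}$. A pair $(g,u)\in H\times V_0$ is called admissible if it satisfies (\ref{HVI}). For each $\alpha>0$ we consider the problem
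\begin{equation}\label{OC}
\mbox{find a pair } (g_\alpha,u_\alpha) \mbox{ which minimizes } J \mbox{ among all admissible pairs.}
\end{equation}
Under the hypotheses $H(j)$ and $(H_1)$ recalled below, Gariboldi and Tarzia \cite{GT} proved that (\ref{OC}) has a solution and that $g_\alpha\to g^*$ in $L^2(\Omega)$ as $\alpha\to\infty$. Their theorem extends the earlier work \cite{GaTa} on the quadratic superpotential, with one difference. In the quadratic case the adjoint states converge in $H^1(\Omega)$, and so do the optimal controls, which are multiples of them. No such conclusion appears in \cite{GT}.

Boundary and simultaneous controls for (\ref{HVI}) were later treated in \cite{BGT,GTrev}, and the finite element approximation of the states in \cite{BOT}. Adjoint states have been constructed for a fixed variational inequality in \cite{MP}, for variational-hemivariational inequalities in \cite{PK}, and for nonmonotone semilinear equations in \cite{Ve}. These three works do not concern the limit $\alpha\to\infty$. As far as we know, no convergence of the solutions of (\ref{OC}) beyond $g_\alpha\to g^*$ in $L^2$ has been proved or disproved for the controls when $j$ is nonconvex.

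Our purpose is to find the spaces in which the optimal controls converge. The answer has three parts.
\begin{enumerate}
\item Under $H(j)$ and $(H_1)$ alone, the space $L^2$ is optimal. On the unit square, with a continuous $q$ and a smooth $g^*$, there is a superpotential $j\in C^\infty(\real)$ for which the optimal controls are unbounded in every $L^p$, $p>2$, and in every $H^s$, $s>0$ (Theorem~\ref{none}).
\item Suppose in addition that $\partial j$ is relaxed monotone, that it satisfies a growth condition $(G_\kappa)$ with exponent $\kappa$ at $b$, and that the fluxes of (\ref{VE}) satisfy an integrability condition. Then the controls converge weakly in $H^s$ for $s=\min\{1,1/(2\kappa)\}$ (Theorem~\ref{upper}). For each $\kappa>1/2$ there is an example on the unit square in which they are unbounded for all larger $s$ (Theorem~\ref{sharp}).
\item For convex $j$ satisfying $H(j)$ and $(H_1)$, the strong convergence in $H^1$ is retained (Theorem~\ref{upper}).
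\end{enumerate}
The two lower bounds are the main results. The case $\kappa=1$ shows how unstable the classical conclusion is. With $q=0$ and $z_d$ smooth, a change of the linear law by a factor arbitrarily close to $1$ can produce optimal controls which are bounded in $H^{1/2}$ and in $L^4$, but in no $H^s$ with $s>1/2$ and in no $L^p$ with $p>4$.

In the examples, the boundary law admits two nearby temperatures and the cost favors the lower one. The control can maintain the lower temperature on a large part of $\Gamma_3$ by reducing the flux on a very short interval. We show that every optimal control reduces the flux somewhere, and that it does so with such a small $L^2$ norm that it must concentrate.

Section~\ref{Prel} contains the hypotheses and the results that we quote. In Section~\ref{Reg} we estimate the optimal controls for fixed $\alpha$. In Section~\ref{Asym} we prove their convergence in Sobolev norms. The examples are constructed in Section~\ref{Low}.

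%%===============================
\section{Preliminaries}\label{Prel}
%%===============================

We first recall two notions from \cite{C}.

\begin{Definition}
For a locally Lipschitz function $\varphi\colon\real\to\real$, the generalized directional derivative and the generalized gradient are
\begin{align*}
\varphi^0(r;s)&=\limsup_{r'\to r,\ t\to0^+}\frac{\varphi(r'+ts)-\varphi(r')}{t},\\
\partial\varphi(r)&=\{\zeta\in\real\mid \zeta s\le\varphi^0(r;s)\mbox{ for all } s\in\real\}.
\end{align*}
\end{Definition}

In the following hypotheses on $j\colon\Gamma_3\times\real\to\real$, the conditions hold for a.e.\ $x\in\Gamma_3$ and all $r,s\in\real$.

\medskip\noindent
$\underline{H(j)}$: (a) $j(\cdot,r)$ is measurable; (b) $j(x,\cdot)$ is locally Lipschitz; (c) $|\partial j(x,r)|\le c_0+c_1|r|$ with $c_0,c_1\ge0$; (d) $j^0(x,r;b-r)\le0$.

\medskip\noindent
$\underline{(H_1)}$: $j^0(x,r;b-r)=0$ only if $r=b$.

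\medskip\noindent
$\underline{(H_2)}$: $j^0(x,r;s-r)+j^0(x,s;r-s)\le m_j|r-s|^2$ with $m_j\ge0$.

\medskip
The first two are the hypotheses of \cite{GT}. The third is the relaxed monotonicity condition, which holds with $m_j=0$ when $j(x,\cdot)$ is convex. We never require $\alpha m_j$ to be small.

Under $H(j)$, the inequality (\ref{HVI}) has a solution for all $g$ and $\alpha$ \cite[Theorem 4]{GMOT}, and problem (\ref{OC}) has a solution \cite[Theorem 2]{GT}. If $(H_1)$ also holds, then by \cite[Theorem 3]{GT} any optimal pairs satisfy
\begin{equation}\label{conv}
g_\alpha\to g^*\ \mbox{ in } H,\qquad u_\alpha\to u^*\ \mbox{ in } V,\qquad\mbox{as }\alpha\to\infty .
\end{equation}

For $h\in H$, let $Sh\in K_0$ be defined by $a(Sh,v)=(h,v)$ for all $v\in K_0$. Thus $u_{g+h}=u_g+Sh$. The limit control is characterized by
\begin{equation}\label{opt}
g^*\in K_0,\qquad M\,a(g^*,v)=(z_d-u^*,v)\quad\mbox{for all } v\in K_0,
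\end{equation}
and we have $J(g,u_g)\ge J(g^*,u^*)+\frac M2\|g-g^*\|_H^2$. We also use the coercivity of $a$ on $V_0$ and the trace inequality \cite[Theorem 1.5.1.10]{G}
\begin{equation}\label{trace}
\|v\|_{L^2(\Gamma_3)}^2\le C\|v\|_H\|v\|_V\qquad\mbox{for all } v\in V.
\end{equation}
The letters $c$ and $C$ denote positive constants which do not depend on $\alpha$ or on the choice of the optimal pair.

For the quantitative estimates we need a hypothesis on the linear problem (\ref{VE}). Let $0<\nu\le1$.

\medskip\noindent
$\underline{(R_\nu)}$: for every $g\in H$ there is $f_g\in L^{1+1/\nu}(\Gamma_3)$, of norm at most $C(1+\|g\|_H)$, such that
$$
L_g(v)-a(u_g,v)=\int_{\Gamma_3}f_g\,v\,d\Gamma\qquad\mbox{for all } v\in V_0 .
$$

The function $f_g$ is the flux $-\partial_nu_g$. This hypothesis restricts the geometry and $q$. It holds, for instance, if $\|u_g\|_{H^2(\Omega)}\le C(1+\|g\|_H)$ and either $\nu=1$ or $d=2$. It holds for every $\nu$ in all our examples.

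%%===============================
\section{Estimates for the optimal controls}\label{Reg}
%%===============================

The next inequality is the one that would result from testing an adjoint equation with its own solution. We obtain it from one implicit Euler step, so that $j$ need not be differentiable and the state need not be unique.

\begin{Proposition}\label{energy}
Assume $H(j)$ and $(H_2)$. For every $\alpha>0$, every solution $(g,u)$ of (\ref{OC}) satisfies $g\in V_0$ and
\begin{equation}\label{en}
a(g,g)\le\alpha m_j\|g\|^2_{L^2(\Gamma_3)}+\frac1M(z_d-u,g).
\end{equation}
\end{Proposition}

\begin{proof}
By $H(j)$(d) we have $j(x,r)\ge j(x,b)$. Hence, by $H(j)$(c) and the compactness of the trace, for each $t>0$ the functional
$$
v\mapsto\frac12a(v,v)+\alpha\int_{\Gamma_3}\big(j(v)-j(b)\big)\,d\Gamma+\int_{\Gamma_2}qv\,d\Gamma+\frac1{2t}\|v-u\|_H^2
$$
has a minimizer $u^t$ in $V_0$. Put $g^t=(u-u^t)/t\in V_0$. Taking difference quotients at $u^t$ and using Fatou's lemma, we see that $(g^t,u^t)$ is admissible.

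We test the inequalities for $u$ and $u^t$ with $u^t-u$ and $u-u^t$, respectively. After adding them and dividing by $t^2$, we obtain from $(H_2)$
\begin{align*}
a(g^t,g^t)-\alpha m_j\|g^t\|^2_{L^2(\Gamma_3)}&\le\frac1t(g-g^t,g^t)\\
&=\frac1{2t}\big(\|g\|_H^2-\|g^t\|_H^2-\|g-g^t\|_H^2\big).
\end{align*}
On the other hand, $J(g,u)\le J(g^t,u-tg^t)$ means that
$$
\frac M2\big(\|g\|_H^2-\|g^t\|_H^2\big)\le t\,(z_d-u,g^t)+\frac{t^2}2\|g^t\|_H^2 .
$$
Therefore
$$
a(g^t,g^t)+\frac{\|g-g^t\|_H^2}{2t}\le\alpha m_j\|g^t\|^2_{L^2(\Gamma_3)}+\frac{(z_d-u,g^t)}M+\frac{t\|g^t\|_H^2}{2M}.
$$
By (\ref{trace}), for $t\le1$ the right-hand side is at most $\frac12a(g^t,g^t)+C'(1+\|g-g^t\|_H^2)$, with $C'$ independent of $t$. Thus, as $t\to0$, $g^t$ stays bounded in $V_0$ and converges to $g$ in $H$. It follows that $g^t\rightharpoonup g$ in $V_0$ and $g^t\to g$ in $L^2(\Gamma_3)$. Passing to the lower limit gives (\ref{en}).
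\end{proof}

We also need a bound in $H$. It follows from the usual stability argument for a cost with quadratic growth, see \cite[Section 4.4]{BS}.

\begin{Lemma}\label{apriori}
Assume $H(j)$ and $(R_\nu)$. Let $\alpha>0$, $0<A\le1$ and $c_2>0$ be such that
\begin{equation}\label{scale}
-\alpha j^0(x,r;b-r)\ge c_2A^{-\nu}|r-b|^{1+\nu}\qquad\mbox{whenever } |r-b|\ge A .
\end{equation}
Then $\|u-u_g\|_H\le CA$ for all admissible pairs with $g$ in a fixed bounded subset of $H$. Moreover, $J(g_\alpha,u_\alpha)\le C$ and $\|g_\alpha-g^*\|_H^2\le CA$. The constants depend on $\alpha$, $A$ and $j$ only through $c_2$ and $\nu$.
\end{Lemma}

\begin{proof}
Let $e=u-u_g$, so that $e=u-b$ on $\Gamma_3$. The choice $v=-e$ in (\ref{HVI}) gives
$$
a(e,e)-\alpha\int_{\Gamma_3}j^0(u;b-u)\,d\Gamma\le\int_{\Gamma_3}f_g\,e\,d\Gamma .
$$
By (\ref{scale}) and $H(j)$(d), the number $t=A^{-1}\|e\|_{L^{1+\nu}(\Gamma_3)}$ satisfies $c_2(t^{1+\nu}-|\Gamma_3|)\le Ct$. Hence $t\le C$.

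Testing (\ref{HVI}) with $\pm v\in K_0$ shows that $a(e,v)=0$ for all $v\in K_0$. For $\|h\|_H\le1$ we thus have
$$
(h,e)=(h,e)-a(Sh,e)=\int_{\Gamma_3}(f_h-f_0)\,e\,d\Gamma\le CA,
$$
which is the first assertion. Applied to $g^*$, it gives $J(g_\alpha,u_\alpha)\le J(g^*,u^*)+CA$. So $g_\alpha$ is bounded, and the first assertion applies to $g_\alpha$ as well. Consequently
$$
\frac M2\|g_\alpha-g^*\|_H^2\le J(g_\alpha,u_{g_\alpha})-J(g^*,u^*)\le CA.\qedhere
$$
\end{proof}

%%===============================
\section{Asymptotic behavior in Sobolev norms}\label{Asym}
%%===============================

For each $\kappa>0$ we fix an odd increasing function $\rho_\kappa$, smooth on $(0,\infty)$, with $\rho_\kappa(r)=r^\kappa$ on $[0,1]$ and $\rho_\kappa(r)=r$ on $[2,\infty)$. We take $\rho_1(r)=r$. With $\nu=\min\{\kappa,1\}$, we have
\begin{equation}\label{rho}
A^{-\kappa}\rho_\kappa(r)\ge\tfrac12(r/A)^\nu\qquad\mbox{for } 0<A\le1,\ r\ge A .
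\end{equation}
The following hypothesis is a quantitative form of $(H_1)$.

\medskip\noindent
$\underline{(G_\kappa)}$: there is $c>0$ such that $-j^0(x,r;b-r)\ge c\,(r-b)\rho_\kappa(r-b)$ for all $r\in\real$ and a.e.\ $x\in\Gamma_3$.

\begin{Theorem}\label{upper}
Assume $H(j)$, $(H_1)$ and $(H_2)$, and let $(g_\alpha,u_\alpha)$ be any solutions of (\ref{OC}).

\noindent{\rm(i)} If $m_j=0$, then $g_\alpha\to g^*$ strongly in $V$ as $\alpha\to\infty$.

\noindent{\rm(ii)} Assume $(G_\kappa)$ and $(R_\nu)$ with $\nu=\min\{\kappa,1\}$. If $\kappa<1/2$, then $g_\alpha\to g^*$ strongly in $V$. If $\kappa\ge1/2$, then
\begin{equation}\label{up}
\|g_\alpha-g^*\|_{H^s(\Omega)}\le C\alpha^{\,s-\frac1{2\kappa}}\qquad\mbox{for } 0\le s\le1,\ \alpha\ge1 .
\end{equation}
In the latter case, $g_\alpha\to g^*$ in $H^s(\Omega)$ strongly for $s<1/(2\kappa)$ and weakly for $s=1/(2\kappa)$.
\end{Theorem}

\begin{proof}
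Let $h=g_\alpha-g^*$. Since $g^*=0$ on $\Gamma_3$, the inequalities (\ref{en}) and (\ref{trace}) give
\begin{equation}\label{en2}
a(g_\alpha,g_\alpha)\le C\alpha m_j\|h\|_H\|h\|_V+\frac1M(z_d-u_\alpha,g_\alpha).
\end{equation}
The last term is bounded when $J(g_\alpha,u_\alpha)$ is bounded, and then
\begin{equation}\label{inverse}
\|h\|_V\le C\big(1+\alpha m_j\|h\|_H\big).
\end{equation}
Suppose that $\alpha m_j\|h\|_H\to0$. By (\ref{conv}) and (\ref{inverse}), $g_\alpha\rightharpoonup g^*$ in $V_0$. By (\ref{en2}) and (\ref{opt}),
$$
\limsup_{\alpha\to\infty}a(g_\alpha,g_\alpha)\le\frac1M(z_d-u^*,g^*)=a(g^*,g^*),
$$
so the convergence is strong. This proves (i).

In case (ii), (\ref{rho}) allows us to apply Lemma~\ref{apriori} with $A=\alpha^{-1/\kappa}$ for all $\alpha\ge1$. Hence $\|h\|_H\le C\alpha^{-1/(2\kappa)}$. If $\kappa<1/2$, then $\alpha\|h\|_H\to0$ and we conclude as before. If $\kappa\ge1/2$, then (\ref{inverse}) gives $\|h\|_V\le C\alpha^{1-1/(2\kappa)}$, and (\ref{up}) follows by interpolation.
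\end{proof}

%%===============================
\section{Lower bounds for the optimal controls}\label{Low}
%%===============================

Throughout this section, $\Omega=(0,1)^2$ with coordinates $(x,y)$, and
$$
\Gamma_3=\{y=0\},\quad\Gamma_1=\{y=1\},\quad\Gamma_2=\{x=0\}\cup\{x=1\},\quad b=0,\quad M=1 .
$$
We identify $\Gamma_3$ with $[0,1]$. All superpotentials depend on $r$ only.

\begin{Theorem}\label{sharp}
Let $\kappa>1/2$ and $0<\varepsilon<1$. There exist $q\in C(\overline{\Gamma}_2)$ and $z_d\in C^1(\overline\Omega)$, for which $g^*\in C^\infty(\overline\Omega)$ and $(R_\nu)$ holds for all $\nu$, a function $j\in C^1(\real)\cap C^\infty(\real\setminus\{0\})$ with
$$
j''(r)\ge-\varepsilon,\qquad\frac1{1+\varepsilon}\le\frac{j'(r)}{\rho_\kappa(r)}\le1+\varepsilon\qquad\mbox{for } r\ne0,
$$
and a sequence $\alpha_i\to\infty$, such that every choice of optimal controls satisfies
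$$
\|g_{\alpha_i}-g^*\|_{H^s(\Omega)}=\alpha_i^{\,s-\frac1{2\kappa}+o(1)},\qquad
\|g_{\alpha_i}-g^*\|_{L^p(\Omega)}=\alpha_i^{\,1-\frac2p-\frac1{2\kappa}+o(1)}
$$
for each $s\in(0,1]$ and each $p\in(2,\infty)$. If $\kappa\le1$, we can take $q=0$ and $z_d\in C^\infty(\overline\Omega)$.
\end{Theorem}

Such a function $j$ satisfies $H(j)$, $(H_1)$, $(H_2)$ and $(G_\kappa)$, so the exponent in (\ref{up}) is sharp. The next theorem shows that the whole gain is lost if either $(H_2)$ or $(G_\kappa)$ is omitted. The norm of a function which does not belong to a space is understood to be $+\infty$.

\begin{Theorem}\label{none}
Let $0<\varepsilon<1$. There exist $q\in C(\overline{\Gamma}_2)$ and $z_d\in C^1(\overline\Omega)$, for which $g^*\in C^\infty(\overline\Omega)$ and $(R_\nu)$ holds for all $\nu$, and two superpotentials satisfying $H(j)$ and $(H_1)$, namely

\noindent{\rm(i)} $j_1\in C^1(\real)\cap C^\infty(\real\setminus\{0\})$ with $(1+\varepsilon)^{-1}\le j_1'(r)/r\le1+\varepsilon$ for $r\neq0$,

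\noindent{\rm(ii)} $j_2\in C^\infty(\real)$ with $|j_2''|\le\varepsilon$,

\noindent with the following property. For each of them there is a sequence $\alpha_i\to\infty$ such that, for every choice of optimal controls,
$$
\|g_{\alpha_i}\|_{L^p(\Omega)}\to\infty\ \mbox{ for all } p>2,\qquad\|g_{\alpha_i}\|_{H^s(\Omega)}\to\infty\ \mbox{ for all } s>0 .
$$
\end{Theorem}

We prove the two theorems together. Case I is Theorem~\ref{sharp} with $1/2<\kappa\le1$. Case II is Theorem~\ref{sharp} with $\kappa>1$. Case III is Theorem~\ref{none}(i), and there we put $\kappa=1$. The function $j_2$ will be derived from $j_1$ at the end. In all cases $\nu=\min\{\kappa,1\}$. We fix $\theta\in(0,1/2)$ and then $\eta\in(0,\theta/2)$ such that
$$
\Big(\frac{1+\theta}{1-\theta}\Big)^\kappa\le1+\varepsilon,\qquad(1-\theta)^\kappa<1-40\eta,\qquad1+40\eta<(1+\theta)^\kappa .
$$

\noindent\textbf{The data.}
In Case I, let $F\colon[0,1]\to[1,2]$ be smooth, with $F=1$ on $[0,5/8]$ and $F=2$ on $[3/4,1]$, and let $U=0$. In the other cases, let $F=1-\eta$ and
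$$
\omega(x)=(1-{\rm e}^{-\pi x})^{\frac1{2\kappa}}\ \mbox{ (Case II)},\qquad
\omega(x)=\int_0^1(1-{\rm e}^{-\pi x})^s\,ds\ \mbox{ (Case III)}.
$$
The function $\omega$ is increasing, with values in $[0,1]$. As $x\to0$, it is equivalent to $(\pi x)^{1/(2\kappa)}$ in Case II and to $1/\log(1/x)$ in Case III. By the binomial series, $1-\omega(x)=\sum_{m\ge1}\gamma_m{\rm e}^{-m\pi x}$ with $\gamma_m\ge0$ and $\sum\gamma_m=1$. We define
$$
U(x,y)=\eta\sum_{m\ge1}\frac{\gamma_m}{m\pi}\,{\rm e}^{-m\pi x}\sin(m\pi y).
$$
This function is harmonic, belongs to $C^1(\overline\Omega)$ and vanishes on $\Gamma_1\cup\Gamma_3$.

Choose $\psi\in C_c^\infty(1/4,3/8)$ with $\psi\ge0$ and $\int\psi\,dx=1$. Choose $\chi\in C^\infty[0,1]$ equal to $1$ near $0$ and to $0$ near $1$. In all cases we set
\begin{gather*}
u^*=U+\chi(y)\Big(yF(x)+\frac{y^3}6\big(\psi(x)-F''(x)\big)\Big),\\
g^*=-\Delta u^*,\qquad z_d=u^*-\Delta g^*,\qquad q=-\partial_nU\big|_{\Gamma_2}.
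\end{gather*}
The function $g^*$ is smooth on $\overline\Omega$. It vanishes near $\Gamma_1$, is independent of $x$ near $\Gamma_2$, and equals $-y\psi(x)+O(y^3)$ near $\Gamma_3$. Thus $u^*=u_{g^*}$ and (\ref{opt}) holds, so $(g^*,u^*)$ is indeed the optimal pair of the limit problem. Its flux on $\Gamma_3$ is
$$
f^*=F\quad\mbox{(Case I)},\qquad f^*=1-\eta\,\omega\quad\mbox{(Cases II and III)}.
$$
By reflection, $S$ is bounded from $H$ to $H^2(\Omega)$. Hence $f_{g^*+h}=f^*+\phi_h$, where $\phi_h=\partial_y(Sh)(\cdot,0)\in H^{1/2}(0,1)$, and $(R_\nu)$ holds for every $\nu$.

Let $(g^*+h,u)$ be admissible, and write $u=u^*+Sh+e$. Since $a(e,g^*)=0$, Green's formula gives $(u^*-z_d,e)=(\Delta g^*,e)=\int_{\Gamma_3}\psi e\,dx$. Together with (\ref{opt}), this yields
\begin{equation}\label{cost}
J(g^*+h,u)-J(g^*,u^*)=\frac12\|h\|_H^2+\frac12\|Sh+e\|_H^2+\int_{\Gamma_3}\psi e\,dx .
\end{equation}

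\noindent\textbf{The parameters.}
For large integers $i$, let $A_i=100^{-i}$ and $\alpha_i=A_i^{-\kappa}$. We usually omit the index $i$, and the symbols $o$ and $O$ refer to $i\to\infty$. We define $k$, $\ell$, $x_0$, $I$ and $c_*$ by
$$
\begin{array}{c|ccccc}
\mbox{Case}&k&\ell&x_0&I&c_*\\ \hline
\mbox{I}&\varepsilon\alpha&\alpha^{-1}(\log\alpha)^{2\kappa}&1/2&[1/16,15/16]&1/(2\pi)\\
\mbox{II}&\varepsilon\alpha&\alpha^{-1}(\log\alpha)^{2\kappa}&0&[0,1]&1/\pi\\
\mbox{III}&\exp(\alpha)&\exp(-\alpha^{1/4})&0&[0,1]&1/\pi
\end{array}
$$
and we put
$$
\lambda=\eta A,\qquad N=c_*\log(1/\ell),\qquad\delta=\sqrt{\lambda N},\qquad\tau=1-\delta .
$$
The two temperatures mentioned in the introduction will be approximately $A$ and $A+\lambda$. The number $\delta$ is of order $(A\log\alpha)^{1/2}$ in Cases I and II, and of order $A^{3/8}$ in Case III. It follows that $\delta\to0$, $\sqrt A=o(\delta)$, and
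\begin{align}
&k\ell\to\infty,\qquad k\lambda\le\eta,\qquad\delta=o(k\lambda)&&\mbox{(Case I)},\label{parI}\\
&k\lambda\to\infty,\qquad\omega(4/k)=o(\delta),\qquad\delta=o(\omega(\ell))&&\mbox{(Cases II and III)}.\label{parII}
\end{align}

\noindent\textbf{The superpotential.}
We take $j(0)=0$ and $j'=\rho_\kappa$ outside the disjoint intervals $Z_i=[(1-\theta)A_i,(1+\theta)A_i]$, $i\ge i_0$, where $i_0$ is large. We write $B=\alpha_ij'$, a function on $\real$ which depends on $i$. On $Z_i$ we choose $B$ smooth, equal to $(r/A)^\kappa$ near the endpoints, with values in $[(1-\theta)^\kappa,(1+\theta)^\kappa]$ and with $B'\ge-k$. It is subject to the following further conditions.

In Case I we require
\begin{equation}\label{sine}
B(A+t)=\tau+\Sigma(t),\quad\Sigma(t):=\frac{k\lambda}{2\pi}\sin\frac{2\pi t}\lambda,\qquad-\frac\lambda6\le t\le\frac{7\lambda}6,
\end{equation}
and we take $B$ increasing on the two remaining parts of $Z_i$. This is possible because $k\lambda\le\eta$ and $\delta\to0$. Note that $|\Sigma'|\le k$, and that $\Sigma'\ge k/2$ within distance $\lambda/6$ of $0$ and of $\lambda$.

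In Cases II and III we require
\begin{equation}\label{drop}
\begin{gathered}
B(r)\le1-3\eta\ \mbox{ for } r\le A,\qquad B(A+A/k)=\tau,\\
B(A+t)\le\tau+A-\min\{kt,36\eta\}\ \mbox{ for } 0\le t\le\lambda .
\end{gathered}
\end{equation}
To achieve this, we let $B$ rise steeply on $[A,A+A/k]$, we set $B(A+t)=\tau+A-kt$ for $A/k\le t\le37\eta/k$, and we keep $B(A+t)\le\tau+A-37\eta$ for $37\eta/k\le t\le\lambda$. For $t\le A/k$, the last inequality of (\ref{drop}) follows from $B'\ge-k$.

In all cases $j'$ maps each $Z_i$ into $\rho_\kappa(Z_i)$. Hence $B\le(1-\theta)^\kappa$ to the left of $Z_i$, $B\ge(1+\theta)^\kappa$ to the right of $Z_i$, and $(1+\varepsilon)^{-1}\le j'/\rho_\kappa\le1+\varepsilon$. In Cases I and II we also have $j''\ge-\varepsilon$. By (\ref{rho}),
\begin{equation}\label{Bgrowth}
rB(r)>0\ \mbox{ for } r\ne0,\qquad|B(r)|\ge\tfrac14(|r|/A)^\nu\ \mbox{ for } |r|\ge A,
\end{equation}
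so Lemma~\ref{apriori} applies with $c_2=1/4$.

Since $j\in C^1(\real)$, the pair $(g^*+h,u^*+Sh+e)$ is admissible if and only if
\begin{equation}\label{state}
e\in V_0,\qquad a(e,v)+\int_{\Gamma_3}B(e)v\,dx=\int_{\Gamma_3}fv\,dx\quad\mbox{for all } v\in V_0,
\end{equation}
with $f=f^*+\phi_h$. Every solution of (\ref{state}) is continuous on $\overline\Omega$. Indeed, its normal derivative on $\Gamma_3$ belongs to $L^2$, so its expansion in the functions $\cos(m\pi x)$ converges uniformly.

\medskip
We now prove three auxiliary results. The first measures the cost of changing the flux at one point. It is an inequality of Brezis--Gallou\"et type \cite{BG}, with nearly extremal functions modeled on those of Moser \cite{Mo}. As in \cite{IMM}, the exact constant in front of the logarithm matters.

\begin{Lemma}\label{kernel}
{\rm(i)} Let $2<p<\infty$ and $h\in L^p(\Omega)$. Then $\phi_h\in C[0,1]$ and, for $0<t<1$ and $x\in I$,
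\begin{equation}\label{log}
|\phi_h(x)|\le\big(c_*\log(1/t)+C\big)^{1/2}\|h\|_H+C_p\,t^{1-2/p}\|h\|_{L^p(\Omega)} .
\end{equation}
The same holds for all $x\in[0,1]$ if $c_*$ is replaced by $1/\pi$.

\noindent{\rm(ii)} There is $h_\ell\in L^\infty(\Omega)$ such that $\|h_\ell\|_H^2=N+O(1)$, $\|Sh_\ell\|_H=O(1)$, $\phi_{h_\ell}\ge0$ on $[0,1]$, and $\phi_{h_\ell}(x)=N+O(1)$ uniformly for $|x-x_0|\le\ell$.
\end{Lemma}

\begin{proof}
By Green's formula, $\phi_h(x)=(\cP_x,h)$, where $\cP_x$ is the Poisson kernel of the mixed problem. By reflection of the Poisson kernel of the strip,
$$
\cP_x(x',y)=\sum_{m\in\mathbb Z}\sum_\pm\frac{\sin\pi y}{2\big(\cosh\pi(x'\pm x+2m)-\cos\pi y\big)}>0 .
$$
With $\Pi(x',y)=y/(\pi(x'^2+y^2))$, we have, uniformly for $x\in[0,1]$ and $(x',y)\in\Omega$,
\begin{equation}\label{images}
\cP_x(x',y)=\Pi(x'-x,y)+\Pi(x'+x,y)+\Pi(x'+x-2,y)+O(1).
\end{equation}
Let $d_x$ be the distance to $(x,0)$. Then $\cP_x\le C/d_x$. So the norm of $\cP_x$ in $L^{p'}(\Omega\cap\{d_x<t\})$ is at most $C_pt^{1-2/p}$, and $x\mapsto\cP_x$ is continuous in $L^{p'}(\Omega)$.

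The integral of $\Pi^2$ over the upper half of the annulus with radii $t$ and $3$ equals $\frac1{2\pi}\log(3/t)$. If $1/16\le x\le15/16$, only the first term of (\ref{images}) is unbounded, so
$$
\int_{\Omega\cap\{d_x>t\}}\cP_x^2=\frac1{2\pi}\log(1/t)+O(1).
$$
For arbitrary $x\le1/2$ the third term is bounded. We estimate the square of the sum of the first two terms by twice the sum of their squares, and we reflect the second integral in $\{x'=0\}$. Reflected points are farther from $(x,0)$, so the above integral is at most $\frac1\pi\log(1/t)+O(1)$. For $x=0$ the two terms coincide and equality holds. The case $x\ge1/2$ is symmetric. H\"older's inequality now proves (i).

For (ii), let $h_\ell=\cP_{x_0}$ on $\{d_{x_0}>2\ell\}$ and $h_\ell=0$ elsewhere. Then $\|h_\ell\|_H^2=N+O(1)$, $\phi_{h_\ell}\ge0$, and $\|Sh_\ell\|_H\le C\|h_\ell\|_{L^{3/2}(\Omega)}\le C$. If $|x-x_0|\le\ell$, then (\ref{images}) gives $|\cP_x-\cP_{x_0}|\le C(1+\ell/d_{x_0}^2)$ on $\{d_{x_0}>2\ell\}$. Therefore $\phi_{h_\ell}(x)=\|h_\ell\|_H^2+O(1)$.
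\end{proof}

Since $B$ is not monotone, we control the solutions of (\ref{state}) by the classical method of supersolutions and by Serrin's sweeping principle, see \cite{Sa}. We call $W\in C^\infty(\overline\Omega)$ a lower barrier if it is harmonic, $W\le0$ on $\Gamma_1$ and $\partial_nW\le0$ on $\Gamma_2$. We call $W$ an upper barrier if $-W$ is a lower barrier. On $\Gamma_3$ we write
$$
\cE(W)=\partial_nW+B(W).
$$

\begin{Lemma}\label{sweep}
Let $f\in C[0,1]$.

\noindent{\rm(i)} If $W$ is an upper barrier with $W\ge0$ and $\cE(W)\ge f$ on $\Gamma_3$, then (\ref{state}) has a solution $e\le W$.

\noindent{\rm(ii)} Let $e$ solve (\ref{state}). Let $W_t$, $0\le t\le1$, be lower barriers whose traces depend continuously on $t$ in $C[0,1]$. Suppose that $\cE(W_t)<f$ at every point of $\Gamma_3$ where $W_t=e$. If $W_0\le e$ on $\Gamma_3$, then $W_t<e$ on $\Gamma_3$ for all $t$.
\end{Lemma}

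\begin{proof}
(i) Replace $B(r)$ by $B(\min\{r,W(x,0)\})$ in (\ref{state}). The primitive of the new law which vanishes at $0$ is nonnegative, so the new problem has a solution $e$, obtained by minimization. For $v=(e-W)^+\in V_0$ we have
$$
a(e,v)=\int_{\Gamma_3}(f-B(W))v\,dx\le\int_{\Gamma_3}\partial_nW\,v\,dx\le a(W,v).
$$
Hence $v=0$, and $e$ solves (\ref{state}).

(ii) By continuity in $t$, it suffices to exclude that $W_t\le e$ on $\Gamma_3$ with equality at some $x_1\in[0,1]$. In that situation, testing with $(W_t-e)^+\in K_0$ shows that $e-W_t\ge0$ in $\Omega$. The continuous function $f-B(e)-\partial_nW_t$ is positive at $x_1$. So there is $c'>0$ such that
$$
a(e-W_t,v)\ge c'\int_{\Gamma_3}v\,dx
$$
for all nonnegative $v\in V$ supported near $(x_1,0)$. Reflect $e-W_t$ evenly across $\Gamma_3$, and also across $\Gamma_2$ if $x_1\in\{0,1\}$. The result is nonnegative, continuous and superharmonic near $(x_1,0)$, and it vanishes at this point. By the strong minimum principle it vanishes in a neighborhood, which contradicts the last inequality.
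\end{proof}

The next result identifies $\delta$ as the reduction of the flux needed to maintain the lower temperature. A slightly larger reduction on an interval of length of order $\ell$ is sufficient. A slightly smaller one is insufficient, even on all of $\Gamma_3$.

\begin{Proposition}\label{threshold}
Fix $\Lambda\ge1$ and $0<\beta<1$. For all sufficiently large $i$, the following holds for every $\phi\in C[0,1]$ and $f=f^*+\phi$.

\noindent{\rm(i)} If $\phi\le0$ on $[0,1]$ and $\phi\le-(1+\beta)\delta$ for $|x-x_0|\le\ell$, then some solution of (\ref{state}) satisfies $\int_{\Gamma_3}\psi e\,dx\le A+\beta\lambda$.

\noindent{\rm(ii)} If $\phi\ge-\Lambda\delta$ on $[0,1]$, then every solution satisfies $\int_{\Gamma_3}\psi e\,dx\ge A-\beta\lambda$.

\noindent{\rm(iii)} If $\phi\ge-\Lambda\delta$ on $[0,1]$ and $\phi\ge-(1-\beta)\delta$ on $I$, then every solution satisfies $\int_{\Gamma_3}\psi e\,dx\ge A+(1-\beta)\lambda$.
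\end{Proposition}

\begin{proof}
For $r>0$ and $\xi\in[0,1]$, put $X=x-\xi$ and consider the harmonic function
$$
P=P_{r,\xi}=\frac{r(y+r)}{X^2+(y+r)^2}.
$$
It satisfies $0<P\le1$ in $\overline\Omega$, $P\le r$ on $\Gamma_1$, $\partial_nP\le0$ on $\Gamma_2$, and
\begin{equation}\label{bump}
P=\frac{r^2}{X^2+r^2},\qquad\partial_nP=\frac{2P^2-P}r\qquad\mbox{on }\Gamma_3 .
\end{equation}
Steps 1--3 treat Case I. Steps 4 and 5 treat Cases II and III.

\smallskip\noindent
\textbf{Step 1.} We construct barriers in Case I. Let $\sigma=8\Lambda\delta/k$, which is $o(\lambda)$ by (\ref{parI}). For $1/8\le\xi\le7/8$ and $Y=y+1/k$, define
\begin{gather*}
\Phi=\frac\lambda\pi\Big(\frac\pi2+\arctan\frac XY\Big),\qquad R=Y\Big(1+\big(x-\tfrac12\big)^2\Big)-\frac{Y^3}3,\\
D=\sigma(1-P_{\ell,\xi})+21\lambda R,\qquad W^\pm_\xi=A(1-y)+\Phi\pm D .
\end{gather*}
All these functions are harmonic. The function $\Phi$ is the Peierls--Nabarro layer, see \cite{CS,To}. On $\Gamma_3$ it satisfies
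$$
\partial_n\Phi=\frac\lambda\pi\,\frac X{X^2+k^{-2}}=-\Sigma(\Phi).
$$
On $\Gamma_2$ we have $|\partial_n\Phi|\le64\lambda Y/\pi\le21\lambda Y$ and $\partial_nR=Y$. On $\Gamma_1$ we have $0\le\Phi\le\lambda$ and $R\ge1/2$. Hence $W^+_\xi$ is an upper barrier and $W^-_\xi$ is a lower barrier.

On $\Gamma_3$, uniformly in $x$ and $\xi$,
$$
0\le D-\frac{\sigma X^2}{X^2+\ell^2}\le\frac{42\lambda}k,\qquad|\partial_nD|\le\frac\sigma\ell+C\lambda=o(\delta).
$$
In particular $0\le D=o(\lambda)$, so (\ref{sine}) gives
$$
\pm\big(\cE(W_\xi^\pm)-\tau\big)=\pm\big(\Sigma(\Phi\pm D)-\Sigma(\Phi)\big)+o(\delta).
$$
If $|X|\ge4/k$, then $\Phi$ is within distance $\lambda/12$ of $0$ or of $\lambda$, and the first term on the right is at least $kD/2$. If $|X|<4/k$, it is at least $-kD\ge-16k\sigma/(k\ell)^2-42\lambda=-o(\delta)$. Since $D\ge\sigma/2$ for $|X|\ge\ell$, we conclude that
\begin{equation}\label{front}
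\pm\big(\cE(W_\xi^\pm)-\tau\big)\ge
\begin{cases}
-o(\delta)&\mbox{if } |x-\xi|\le\ell,\\
2\Lambda\delta-o(\delta)&\mbox{if } |x-\xi|\ge\ell .
\end{cases}
\end{equation}

\noindent
\textbf{Step 2.} We prove (i) in Case I. Let $\Theta$ be harmonic, with $\Theta=0$ on $\Gamma_1$, $\partial_n\Theta=0$ on $\Gamma_2$, and a smooth nonnegative trace on $\Gamma_3$ which is $0$ on $[0,9/16]$ and $1$ on $[5/8,1]$. By reflection, $\Theta\in C^\infty(\overline\Omega)$. The function $W=W^+_{1/2}+144A\Theta$ is an upper barrier and is positive on $\Gamma_3$.

At points of $\Gamma_3$ where $\Theta>0$, we have $W^+_{1/2}=A+\lambda+o(\lambda)$, and hence $B(W)\ge B(W^+_{1/2})$ by the construction of $B$. Thus $\cE(W)\ge\cE(W^+_{1/2})-O(A)$ on $\Gamma_3$. On $[0,5/8]$ we have $f\le\tau+\delta$, and $f\le\tau-\beta\delta$ if $|x-1/2|\le\ell$. So (\ref{front}) gives $\cE(W)\ge f$ there. On $[5/8,1]$ we have $W\ge144A$, and (\ref{Bgrowth}) gives $\cE(W)\ge3-o(1)\ge f$.

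By Lemma~\ref{sweep}(i) there is a solution $e\le W$. On the support of $\psi$ we have $W=A+o(\lambda)$, which proves (i).

\smallskip\noindent
\textbf{Step 3.} We prove (ii) and (iii) in Case I. Now $f>\tau-\Lambda\delta$. The construction of $B$ gives
\begin{equation}\label{left}
B(r)\le\tau-kt/2\qquad\mbox{for } r\le A-t,\quad0\le t\le\lambda/6 .
\end{equation}
For $r\le A-\sigma$, the lower barrier $r(1-y)$ therefore satisfies $\cE=r+B(r)\le A+\tau-4\Lambda\delta<f$. It lies below $e$ on $\Gamma_3$ when $r$ is very negative. Lemma~\ref{sweep}(ii) gives $e>A-\sigma$ on $\Gamma_3$, and (ii) follows.

Next, consider the lower barriers
$$
W_t=(1-t)(A-\sigma)(1-y)+tW^-_{7/8},\qquad0\le t\le1 .
$$
For $x\ge3/4$, (\ref{sine}) gives $\cE(W_t)\le\tau+k\lambda/\pi+o(1)$, while $f\ge2-o(1)$. For $x\le3/4$ we have $\Phi\le8\lambda/(\pi k)=o(\sigma)$, $D\ge(1-o(1))\sigma$ and $\partial_n\Phi\le0$. Thus $W_t\le A-\sigma/2$ there, and (\ref{left}) gives $\cE(W_t)\le\tau-2\Lambda\delta+o(\delta)$. In both regions $\cE(W_t)<f$. Hence $W^-_{7/8}<e$ on $\Gamma_3$.

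Finally, let $\xi$ decrease from $7/8$ to $1/8$. If $|x-\xi|\le\ell$, then $x\in I$, and the hypothesis of (iii) gives $f(x)\ge\tau+\beta\delta$. By (\ref{front}), $\cE(W^-_\xi)<f$ on all of $\Gamma_3$. Hence $e>W^-_{1/8}$ on $\Gamma_3$. On the support of $\psi$ we have $W^-_{1/8}=A+\lambda-o(\lambda)$, which proves (iii).

\smallskip\noindent
\textbf{Step 4.} We prove (i) and (ii) in Cases II and III. Under the hypothesis of (i), we have $f\le\tau$ on $[0,\ell]$, and $f\le1-\eta\omega(\ell)\le\tau$ on $[\ell,1]$ by (\ref{parII}). The upper barrier $W=(A+A/k)(1-y)$ satisfies $\cE(W)\ge\tau$ by (\ref{drop}). Since $A/k=o(\lambda)$, Lemma~\ref{sweep}(i) proves (i).

Under the hypothesis of (ii), we have $f>1-2\eta$. For $r\le A$, the lower barrier $r(1-y)$ satisfies $\cE\le A+1-3\eta<f$. As in Step 3, we obtain $e>A$ on $\Gamma_3$, and (ii) follows.

\smallskip\noindent
\textbf{Step 5.} We prove (iii) in Cases II and III. We use the lower barriers
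$$
W=A(1-y)+t\big(P_{r,\xi}-\tfrac14\big),\qquad\frac2k\le r\le\frac A{24},\quad0\le t\le32\eta r,\quad0\le\xi\le1 .
$$
The range of $r$ is nonempty by (\ref{parII}). Consider a point of $\Gamma_3$ where $W=e$. Since $e>A$, the number $w=t(P-1/4)$ is positive there. Hence $P>1/4$, that is, $|x-\xi|<\sqrt3\,r$. Moreover,
$$
w\le24\eta r\le\lambda,\qquad\frac{3w}{2r}\le\min\{kw,36\eta\}.
$$
By convexity, $2P^2-P\le\frac32(P-\frac14)-\frac18$ for $\frac14\le P\le1$. So (\ref{bump}) and (\ref{drop}) give, at this point,
\begin{equation}\label{contact}
\cE(W)\le A+\frac{3w}{2r}-\frac t{8r}+B(A+w)\le\tau+2A-\frac t{8r}.
\end{equation}

First take $\xi=0$ and $r=2/k$, and let $t$ increase from $0$ to $32\eta r$. Contact can only occur in $[0,4/k]$. There $f\ge\tau+\beta\delta-\eta\omega(4/k)>\tau+2A$ by (\ref{parII}), so Lemma~\ref{sweep}(ii) applies.

From then on keep $t=32\eta r$. The right-hand side of (\ref{contact}) equals $\tau+2A-4\eta$, which is smaller than $f$ everywhere. We may therefore increase $r$ to $A/24$, and then move $\xi$ over $[0,1]$. We obtain $e(\xi,0)>W(\xi,0)=A+\lambda$ for every $\xi\in[0,1]$, which proves (iii).
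\end{proof}

\begin{proof}[Proof of Theorems~\ref{sharp} and~\ref{none}]
Let $(g^*+h,u^*+Sh+e)$ be any optimal pair for $\alpha=\alpha_i$, and let $E$ be the corresponding value of (\ref{cost}). We proceed in four steps.

\smallskip\noindent
\textbf{Step 1.} We bound $E$ from above. Fix $0<\beta<1$ and let $\hat h=-(1+2\beta)\delta h_\ell/N$. By Lemma~\ref{kernel}(ii), $\phi_{\hat h}$ satisfies the hypothesis of Proposition~\ref{threshold}(i) for large $i$. Since $\delta^2=\lambda N$, we also have
$$
\|\hat h\|_H^2=\big((1+2\beta)^2+o(1)\big)\lambda,\qquad\|S\hat h\|_H^2=O(\lambda/N)=o(\lambda).
$$
Let $\hat e$ be the solution given by Proposition~\ref{threshold}(i). By Lemma~\ref{apriori}, $\|\hat e\|_H^2=O(A^2)=o(\lambda)$. Hence $E\le A+\beta\lambda+\frac12(1+2\beta)^2\lambda+o(\lambda)$. As $\beta$ is arbitrary,
\begin{equation}\label{budget}
\frac12\|h\|_H^2+\int_{\Gamma_3}\psi e\,dx\le E\le A+\frac\lambda2+o(\lambda).
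\end{equation}

\noindent
\textbf{Step 2.} Fix $2<p<\infty$ and $0<\vartheta<1$. We show that, for large $i$,
\begin{equation}\label{main}
\|h\|_{L^p(\Omega)}\ge c\,\delta\,\ell^{-\vartheta(1-2/p)} .
\end{equation}
We may assume that $h\in L^p(\Omega)$, so that $\phi_h$ is continuous. By Lemma~\ref{apriori}, $\|h\|_H^2\le C_1\lambda$. Put $\Lambda=1+\sqrt{2C_1}$.

Suppose first that $\phi_h<-\Lambda\delta$ at some point. We apply the last assertion of Lemma~\ref{kernel}(i) with $t=\ell$. Since $1/\pi\le2c_*$, we get
$$
\Lambda\delta\le\big(\sqrt{2C_1}+o(1)\big)\delta+C_p\,\ell^{1-2/p}\|h\|_{L^p(\Omega)},
$$
which implies (\ref{main}).

Suppose now that $\phi_h\ge-\Lambda\delta$ on $[0,1]$. Proposition~\ref{threshold}(ii), valid for every $\beta$, and (\ref{budget}) give $\|h\|_H^2\le(1+o(1))\lambda$. Fix $0<\beta<\min\{1/2,1-\sqrt\vartheta\}$. The conclusion of Proposition~\ref{threshold}(iii) is incompatible with (\ref{budget}). Hence $\phi_h(x)<-(1-\beta)\delta$ at some $x\in I$. Inequality (\ref{log}) with $t=\ell^\vartheta$ yields
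$$
(1-\beta)\delta\le\big(\sqrt\vartheta+o(1)\big)\delta+C_p\,\ell^{\vartheta(1-2/p)}\|h\|_{L^p(\Omega)},
$$
and (\ref{main}) follows again.

\smallskip\noindent
\textbf{Step 3.} In Cases I and II we have $\delta=\alpha^{-1/(2\kappa)+o(1)}$ and $\ell=\alpha^{-1+o(1)}$. Since $\vartheta<1$ is arbitrary, (\ref{main}) gives
$$
\|h\|_{L^p(\Omega)}\ge\alpha^{\,1-\frac2p-\frac1{2\kappa}-o(1)} .
$$
We combine this with the embedding $H^{1-2/p}(\Omega)\subset L^p(\Omega)$ and with (\ref{up}). This proves Theorem~\ref{sharp} for $2<p<\infty$ and $0<s<1$. For $s=1$ we use $V\subset L^p(\Omega)$ with $p$ arbitrarily large.

In Case III, (\ref{main}) gives
\begin{equation}\label{explode}
\|h\|_{L^p(\Omega)}\ge\exp\big(c_pA_i^{-1/4}\big)\qquad\mbox{for large } i,
\end{equation}
with $c_p>0$. Every $H^s(\Omega)$ with $s>0$ is embedded in some $L^p(\Omega)$ with $p>2$, and $g^*$ is smooth. This proves Theorem~\ref{none} for $j_1=j$.

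\smallskip\noindent
\textbf{Step 4.} It remains to construct $j_2$. For $i\ge i_0$, let $\chi_i$ be smooth, even and nondecreasing in $|r|$, with $\chi_i=0$ for $|r|\le A_i/4$ and $\chi_i=1$ for $|r|\ge A_i/2$. The function $\chi_ij_1'$ is smooth on $\real$ and equals $r$ for $|r|\ge2$. Choose $\mu_i>0$ so small that the derivatives of $\mu_i\chi_ij_1'$ of orders $1,\dots,i$ are bounded by $\varepsilon2^{-i}$. Define
$$
\mu=\sum_{i\ge i_0}\mu_i\chi_i,\qquad j_2'=\mu\,j_1',\qquad j_2(0)=0 .
$$
Then $j_2\in C^\infty(\real)$, $|j_2''|\le\varepsilon$ and $rj_2'(r)>0$ for $r\ne0$. So $H(j)$ and $(H_1)$ hold.

Let $\tilde\alpha_i=\alpha_i/\mu(A_i)$, which tends to infinity. The function $\mu$ is nondecreasing in $|r|$ and constant on $[A_i/2,2A_i]$. Hence $\tilde\alpha_ij_2'$ coincides with $\alpha_ij_1'$ on $Z_i$. Compared with $\alpha_ij_1'$, it is not larger in absolute value for $|r|\le A_i$, and not smaller for $|r|\ge A_i$. It therefore satisfies (\ref{drop}) and (\ref{Bgrowth}). Apart from continuity and linear growth, these are the only properties of $B$ used in Case III. Thus, with the same $A$, $k$, $\ell$ and $\delta$, inequality (\ref{explode}) holds for $j_2$ along the sequence $\tilde\alpha_i$.
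\end{proof}

%%===============================
\section{Conclusions}
%%===============================

Under the hypotheses of \cite{GT}, the convergence of the optimal controls in $L^2$ cannot be improved in the scales $L^p$ and $H^s$. The $H^1$ convergence known for the quadratic superpotential extends to the convex ones. Between these two situations, under $(H_2)$, $(G_\kappa)$ and $(R_{\min\{\kappa,1\}})$, weak convergence in $H^s$, $0<s\le1$, holds for all problems of the class if and only if $s\le1/(2\kappa)$.

Two questions are left open. We have not decided whether the convergence is strong at the critical exponent $s=1/(2\kappa)$. Also, the examples for $\kappa>1$ and those of Theorem~\ref{none} use a heat flux $q$ which is continuous but not smooth at one corner. We do not know whether convergence in $H^s$ can fail for some $s<1/2$ when $j$ is independent of $x$ and the limit problem is smooth.

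\end{document}
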